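# Learning ReLU Networks in Superposition under Arbitrary Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial-time algorithms that exploit the vector-valued labels of a ReLU network typically need at least as many outputs as hidden units. We study the opposite regime, known as superposition, in which $m$ sparsely active units write to $C\ll m$ outputs along nearly orthogonal directions. We prove that such networks are efficiently learnable under every bounded input distribution, with biases and without any non-degeneracy condition on the hidden weights. If the output directions have coherence $\mu\le C^{-\Omega(1)}$, squared error $O(\mu^{1-\alpha})$ is attainable in polynomial time for every fixed $\alpha>0$. The exponent is optimal, since error $\mu/100$ would break local pseudorandom generators. For random output directions, the algorithm handles $C^{1-\alpha}$ active units out of $\exp(C^{\Omega(\alpha)})$. The guarantee extends to residual networks of any fixed depth. The proof rests on an antisymmetric polynomial that singles out the ReLU value.

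## 1 Introduction

Learning a ReLU network from examples is a basic problem in learning theory. With a scalar output and an arbitrary input distribution, it is cryptographically hard already for one hidden layer (Klivans and Sherstov, 2009; Daniely and Vardi, 2021). Vector outputs carry more information, and Ge et al. (2019) and Bakshi et al. (2019) used it to obtain polynomial-time algorithms. They assume symmetric or Gaussian inputs, no biases, and at least as many outputs as hidden units. Ge et al. left the removal of these restrictions open.

The last restriction excludes the usual MLP block, whose hidden layer is wider than its output. Few units of a trained block are active on any one input (Li et al., 2023). In the superposition model of Elhage et al. (2022), many such sparse features share a small space by using nearly orthogonal directions. This suggests a question.

> *Can a network with far more hidden units than outputs be learned efficiently, under every input distribution, when its units are in superposition?*

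An answer is useful for two reasons.

- **I.** It locates the source of hardness. Both the known hard instances and networks in superposition have output maps with a large kernel, so rank cannot tell them apart.
- **II.** It separates prediction from feature recovery. Under an arbitrary distribution the output directions need not be identifiable, and it is unclear whether a learner can do without them.

We answer the question affirmatively and determine the exponent of the best error attainable in polynomial time. The contributions are these.

- **One hidden layer.** We learn down to essentially the level at which the units interfere with each other (Theorem 1). For a random output layer with $k$ active units, $k^{1+\alpha}+\operatorname{polylog}(m)$ outputs give vanishing error when the weights are polynomially bounded (Corollary 2).
- **Residual networks.** The same algorithm works at any fixed depth, with a residual stream much narrower than the number of units (Theorem 2).
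- **Optimality.** Under a standard cryptographic assumption, the exponent of the coherence in our bound cannot be improved (Theorem 3).
- **Technique.** We construct an antisymmetric polynomial in two candidate activations that is positive when the first is nearly correct and the second is not. A calibration condition then controls all units at once, although none of them is ever found.

**Notations.** We write $\sigma(z)=\max\{z,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. The error of a predictor $p$ is $\operatorname{err}(p)=\mathbf E\|p(x)-f(x)\|^2$. A time bound covers both training and one evaluation of $p$. The learner is given the numerical parameters in each statement, and $\rho\in(0,1/2]$ is a failure probability.

## 2 Related works

**Networks with several outputs.** Ge et al. (2019) and Bakshi et al. (2019) recover the parameters when both weight matrices have rank $m$. For a rank-deficient output layer, Bakshi et al. need Gaussian inputs and time exponential in $m$. The "pure neuron detector" of Ge et al. relies on the relation $\sigma(z)^2=z\sigma(z)$, which also enters our Lemma 3. We only predict, and in return we need neither rank condition.

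**Networks with one output.** For Gaussian inputs, polynomial-time algorithms are known for non-degenerate weights (Awasthi et al., 2021) and for positive output weights (Diakonikolas et al., 2026; Zheng, 2026). For arbitrary inputs, one unit is learnable (Kakade et al., 2011), while kernel methods for networks take time exponential in the weight norms and the inverse accuracy (Goel et al., 2017). Awasthi et al. (2024) introduced the PAC study of sparsely activated networks. Their computational gain is for the uniform distribution on the cube, and their gain for general distributions is statistical.

**Dictionaries and superposition.** Overcomplete dictionaries can be learned under stochastic assumptions on the coefficients (Arora et al., 2014; Barak et al., 2015). Our activations may be arbitrarily dependent. Hänni et al. (2024) and Adler and Shavit (2024) study what networks in superposition can compute, whereas we study how to learn them.

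**Calibration.** Our training loop is a standard boosting procedure for multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). It is also close to the calibrated least squares of Agarwal et al. (2014). Exchanging a true label for a simulated one is the viewpoint of outcome indistinguishability (Dwork et al., 2021), and Gollakota et al. (2023) used calibration to learn single-index models. We run the loop on pseudo-expectations, as used by Barak et al. (2015). The new ingredient is the antisymmetric test.

## 3 Basic Observations and Existing Wisdom

The existing multi-output algorithms look for a left inverse of the output matrix and then learn each unit separately. Three observations show what changes when $m>C$.

1. **There is no left inverse.** A linear readout of one unit generally picks up interference from others.
2. **Sparsity alone does not help.** Scalar networks are hard to learn even with at most one active unit per input. We recall the construction in Section 7.3.
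3. **Near-orthogonality does not identify the directions.** If two units always have equal activations, the labels depend only on the sum of their output vectors.

The learner must therefore benefit from near-orthogonality without recovering the directions.

## 4 Preliminaries and Intuitive Understanding

**Setting.** The learner receives independent examples $(x,y)\in\mathbb R^d\times\mathbb R^C$. The target is
$$f(x)=\sum_{i=1}^m h_i(x)\,v_i,\qquad \|v_i\|=1 .$$
All weights are unknown. The *coherence* of the output layer is $\max_{i\ne j}|v_i\cdot v_j|$. We consider three cases.

**Case 1: one hidden layer, incoherent outputs.** Here $h_i(x)=\sigma(w_i\cdot x+\beta_i)$ and the coherence is at most $\mu$.

> **Intuitive understanding.** Scale the network so that $\sum_i h_i\le1$. Then
> $$|v_i\cdot f(x)-h_i(x)|\le\mu. \tag{1}$$
> Each unit is visible, up to $\mu$, in an unknown direction of the label. If at most $k$ active units have total activation 1, then $\|f\|^2\ge 1/k-\mu$. An error near $\mu$ is thus small relative to the signal when $k\ll1/\mu$.

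**Case 2: one hidden layer, random outputs.** The hidden layer and the input distribution are fixed first. The $v_i$ are then drawn independently and uniformly from the unit sphere.

> **Intuitive understanding.** The interference terms now have random signs, so their sum has size about $\|h\|/\sqrt C$. This permits nearly $C$ active units, whereas coherence alone permits about $\sqrt C$.

**Case 3: residual networks.** The units form $L$ layers, and the coherence over all layers is at most $\mu$. Let $f_l$ be the sum of $h_jv_j$ over the first $l$ layers, so that $f_0=0$ and $f_L=f$. A unit $i$ in layer $l$ computes
$$h_i=\sigma\big(w_i\cdot x+\beta_i+g_i\cdot f_{l-1}(x)\big),\qquad g_i=\sum_j u_{ij}v_j,\qquad \sum_j|u_{ij}|\le B. \tag{2}$$
Here $j$ ranges over earlier layers and $B\ge1$. Only the final stream $f_L$ is observed.

## 5 Main Results

The first assumption fixes the scale and expresses sparsity through the $\ell_1$ norm.

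**Assumption 1.** Almost surely, $\|x\|\le1$, $\|y\|\le1$ and $\sum_ih_i(x)\le1$. Moreover, $\mathbf E[y\mid x]=f(x)$, and $\|w_i\|+|\beta_i|\le R$ for all $i$, where $R\ge1$.

The second bounds interference and label noise together.

**Assumption 2.** For some $\eta\in(0,1/8]$ and some even $q\ge2$, every unit satisfies
$$\mathbf P\big(|v_i\cdot y-h_i(x)|>\eta\big)\le\eta^q.$$

**Theorem 1 (One hidden layer).** *Let $h_i(x)=\sigma(w_i\cdot x+\beta_i)$, and suppose that Assumptions 1 and 2 hold. There is an algorithm with time and sample complexity $\operatorname{poly}(d,(C/\eta)^q,\log(1/\rho))$ whose output satisfies, with probability at least $1-\rho$,*
$$\operatorname{err}(p)\le 50\,\eta\,(mR/\eta)^{1/q}.$$

The width and the weight norms enter only through a $q$-th root. Choosing $q$ gives the following results for Cases 1 and 2.

**Corollary 1 (Incoherent outputs).** *Fix $\alpha\in(0,1)$ and $c\ge1$. In Case 1, suppose that $y=f(x)$, Assumption 1 holds, $0<\mu\le1/8$ and $C\le\mu^{-c}$. With probability at least $1-\rho$, error $50\mu^{1-\alpha}$ is attained in time $\operatorname{poly}(d,m,R,1/\mu,\log(1/\rho))$. Error $140\mu$ is attained in quasi-polynomial time.*

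**Corollary 2 (Random outputs).** *For each $\alpha\in(0,1/2]$ there is a constant $K_\alpha$ with the following property. In Case 2, let $y=f(x)$ and $\|w_i\|+|\beta_i|\le R$, with $R\ge1$. Suppose that almost surely $\|x\|\le1$, $\|h(x)\|\le1$ and at most $k\le C$ units are active. If $C^\alpha\ge K_\alpha\log(mRC/\rho)$, then in time $\operatorname{poly}(d,m,R,C)$ one attains*
$$\operatorname{err}(p)\le50\,C^{\alpha}\sqrt{k/C}$$
*with probability at least $1-2\rho$ over the output layer and the examples.*

Depth costs a factor $B$ per layer.

**Theorem 2 (Residual networks).** *Fix $L$, $\alpha\in(0,1)$ and $c\ge1$. There is $\mu_0>0$ with the following property. In Case 3, suppose that $y=f(x)$, Assumption 1 holds, $0<\mu\le\mu_0$ and $C\le\mu^{-c}$. Then error $B^L\mu^{1-\alpha}$ is attained with probability at least $1-\rho$ in time $\operatorname{poly}(d,m,R,1/\mu,\log(1/\rho))$.*

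For the lower bound we use the local pseudorandom generator assumption in the form stated by Daniely and Vardi (2021).

**Assumption 3.** For every constant $s>1$ there are $\kappa$ and $P:\{0,1\}^\kappa\to\{0,1\}$ such that the following holds. Let $\omega\in\{0,1\}^N$ be uniform, and let $S_1,\dots,S_{N^s}$ be independent uniform ordered $\kappa$-tuples of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes $(P(\omega_{S_t}))_t$ from uniform bits with advantage above $1/3$.

**Theorem 3 (Optimality).** *Let $k=k(d)\le d$ be a polynomial-time computable sequence of perfect squares tending to infinity, and let $\mu=1/k$. Consider the noiseless instances of Case 1 that satisfy Assumption 1, with $m,C\le\mu^{-2}$, $R\le d$, and at most $k+1$ active units. Under Assumption 3, no $\operatorname{poly}(d)$-time algorithm attains error $\mu/100$ with probability $3/4$ on all of them.*

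Corollary 1 applies to these instances with $c=2$. For this class, therefore, every exponent of $\mu$ below 1 is attainable in polynomial time, and no exponent above 1 is.

## 6 Proof Sketch and Technical Challenges

**Challenges for Theorem 1.** A typical unit is active on a fraction $k/m$ of the inputs, but interference affects its readout on all of them. When $m$ is large, a mean-square guarantee of size $\eta^2$ for that readout is consistent with missing the unit entirely. We need to control a high moment of the error in $m$ unknown directions.

**Why polynomial approximation does not suffice.** Approximating $\sigma$ within $\eta$ on $[-R,R]$ takes degree of order $R/\eta$. For polynomial time we can afford only degree $O(\log(mRC)/\log C)$ in the label, and constant degree in the input.

**Key observation: an antisymmetric test.** Consider
$$H(z,a,a')=(a'-a)\big(2aa'-z(a+a')\big).$$
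It changes sign when $a$ and $a'$ are exchanged, and yet
$$H(z,\sigma(z),a')=|z|\,(a'-\sigma(z))^2 .$$
Suppose a predictor outputs a distribution over labels, and let $a',a''$ be the readouts of two independent draws from it. Antisymmetry gives $\mathbf EH(z,a'',a')=0$. If the predictor is suitably calibrated, we may replace $a''$ by the true value $\sigma(z)$. The identity then forces $a'=\sigma(z)$ wherever $z\neq0$. Since $H$ is affine in $z$, calibration is needed only against affine functions of $x$.

**Our approach.**

- **Step 1.** Represent distributions over labels by pseudo-expectations, and calibrate them by repeated linear updates and projections.
- **Step 2.** Deduce that all low-degree antisymmetric tests have nearly zero mean.
- **Step 3.** Modify $H$ so that it tolerates interference and controls a $q$-th moment, including near $z=0$.
- **Step 4.** Bound the prediction error by the largest error among the $m$ readouts.

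**Challenges for Theorem 2.** A deep pre-activation must itself be read from the label. We read it from the average of the true and simulated labels, which preserves antisymmetry. The resulting perturbation is controlled by using higher moments in earlier layers.

## 7 Proofs of the main theorems

### 7.1 Proof of Theorem 1

Fix an even $n\ge2$. A *pseudo-expectation* is a linear functional $\tilde E$ on polynomials of degree at most $n$ in a variable $y'\in\mathbb R^C$, such that
$$\tilde E1=1,\qquad \tilde Eg^2\ge0\ \ (\deg g\le n/2),\qquad \tilde E\|y'\|^{2j}\le1\ \ (1\le j\le n/2).$$
Let $\phi(y)=2^{-n/2}(1,y)^{\otimes n}$, and let $\mathcal K$ be the set of all tensors $\tilde E\phi(y')$. Such a tensor determines $\tilde E$. Reshaped as a square matrix, it is positive semidefinite with trace at most 1. Hence $\mathcal K$ is a compact convex subset of the unit ball. It contains $\phi(y)$ whenever $\|y\|\le1$.

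Nonnegative univariate polynomials are sums of squares, and so are nonnegative homogeneous polynomials in two variables. An inequality of either kind, of degree at most $n$, therefore remains true after substituting affine functions of $y'$ and applying $\tilde E$. For even $2\le r\le n$, affine $\ell$, unit $v$ and $\|y\|\le1$, this gives
$$(\tilde E\ell)^r\le\tilde E\ell^r,\qquad \tilde E\big(v\cdot(y'-y)\big)^r\le2^r. \tag{3}$$
The first bound follows from the tangent-line inequality for $t^r$. The second follows from $(t-a)^r\le2^{r-1}(t^r+a^r)$ and $\tilde E(v\cdot y')^r\le1$. The latter holds because the moment matrix of $y'^{\otimes r/2}$ has trace at most 1.

Write $\bar x=(1,x)/\sqrt2$, so that $\|\bar x\|\le1$.

**Lemma 1 (Calibration).** *Let $\tau\in(0,1)$. With time and samples $\operatorname{poly}(d,(C+1)^n,1/\tau,\log(1/\rho))$, one can find a map $x\mapsto M(x)\in\mathcal K$ such that, with probability at least $1-\rho$,*
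$$\big\|\mathbf E\big[\bar x\otimes(\phi(y)-M(x))\otimes M(x)\big]\big\|\le\tau. \tag{4}$$

*Proof.* Start from $M\equiv\phi(0)$ and repeat the following round.

1. Set $\psi(x)=\bar x\otimes M(x)$ and $\Gamma=\mathbf E[(\phi(y)-M(x))\psi(x)^\top]$. From fresh examples, compute $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le\tau/4$.
2. If $\|\hat\Gamma\|\le3\tau/4$, stop.
3. Otherwise let $U=\hat\Gamma/\|\hat\Gamma\|$. Replace $M(x)$ by a point of $\mathcal K$ within $\tau^2/32$ of the projection of $M(x)+\frac\tau2U\psi(x)$ onto $\mathcal K$.

On stopping, $\|\Gamma\|\le\tau$, which is (4). In any other round, $\langle U,\Gamma\rangle\ge\tau/2$ and $\|U\psi\|\le1$. Therefore
$$\mathbf E\big\|\phi(y)-M-\tfrac\tau2U\psi\big\|^2\le\mathbf E\|\phi(y)-M\|^2-\tau^2/4 .$$
Exact projection does not increase the distance to $\phi(y)\in\mathcal K$. Since $\mathcal K$ has diameter at most 2, the inexactness adds at most $\tau^2/8$ to the squared distance. The potential $\mathbf E\|\phi(y)-M\|^2$ starts at no more than 4, so there are at most $32/\tau^2$ updates.

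The matrices averaged in step 1 have norm at most 2. By the variance bound and McDiarmid's inequality, $O(\tau^{-2}\log(1/(\tau\rho)))$ examples per round make all estimates accurate with probability $1-\rho$.

In the coordinates given by the nonconstant moments, $\mathcal K$ is defined by one semidefinite constraint and $n/2$ linear inequalities. The moments of the uniform distribution on $[-1/C,1/C]^C$ satisfy all of them strictly and have polynomial bit length. So $\mathcal K$ contains a known ball whose radius has polynomial bit length. The ellipsoid method (Grötschel et al., 1988) then computes the approximate projection in polynomial time. The map $M$ is stored as the list of matrices $U$ and evaluated by replaying the updates. Rounding errors are absorbed by the tolerances in steps 1 and 3. ∎

From now on we fix $M$ satisfying (4). Let $\tilde E_x$ be the pseudo-expectation given by $M(x)$. **The predictor is $p(x)=\tilde E_x\,y'$.** The functional $\tilde E_x$ acts only on $y'$, while $\mathbf E$ averages over a fresh example $(x,y)$.

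Consider a product
$$(\beta+w\cdot x)\prod_{j\le n_1}(b_j\cdot y)\prod_{j\le n_2}(b'_j\cdot y'),\qquad n_1,n_2\le n.$$
Its *weight* is $\|(\beta,w)\|\prod_j\|b_j\|\prod_j\|b'_j\|$. A polynomial has weight at most $W$ if it is a sum of such products with total weight at most $W$.

**Lemma 2 (Consequences of calibration).** *Let $T(x,y,y')$ have weight at most $W$.*

*(a) Almost surely, $|\tilde E_xT|\le2^{n+1}W$.*

*(b) If $T(x,y,y')=-T(x,y',y)$, then $|\mathbf E\tilde E_xT|\le2^{n+1}W\tau$.*

*(c) Under Assumption 1, for every $q\ge1$,*
$$\operatorname{err}(p)\le\Big(\sum_{i=1}^m\mathbf E|v_i\cdot(p(x)-y)|^q\Big)^{1/q}+2^{n+1}\sqrt C\,\tau .$$

*Proof.* Each product is the inner product of $\bar x\otimes\phi(y)\otimes\phi(y')$ with a rank-one tensor whose norm is $2^{n+1/2}$ times the weight. Hence
$$T=\langle A,\bar x\otimes\phi(y)\otimes\phi(y')\rangle,\qquad \|A\|\le2^{n+1}W.$$
Applying $\tilde E_x$ replaces $\phi(y')$ by $M(x)$, which proves (a).

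If $T$ is antisymmetric, applying $\tilde E_x$ in both label variables gives zero. That is, $\langle A,\bar x\otimes M(x)\otimes M(x)\rangle=0$. Subtracting this identity and using (4) proves (b).

For (c), the condition $\mathbf E[y\mid x]=f(x)$ gives
$$\operatorname{err}(p)=\mathbf E[f\cdot(y-p)]-\mathbf E[p\cdot(y-p)].$$
Since $h_i\ge0$ and $\sum_ih_i\le1$, the first term is at most $\mathbf E\max_i|v_i\cdot(y-p)|$. By Jensen's inequality, this is at most the stated $q$-th root. The second expectation is $2^{n+1/2}$ times a sum of $C$ distinct entries of the tensor in (4). Its absolute value is thus at most $2^{n+1}\sqrt C\tau$. ∎

We now define the test. For even $q\ge2$ and $\eta\in(0,1]$, let
$$F(z,a,a')=(a'-a)^{q-1}\Big[a+a'-z+\frac{2aa'-z(a+a')}{4\eta}\Big]. \tag{5}$$
The bracket is symmetric in $(a,a')$, so $F$ is antisymmetric.

**Lemma 3 (The test detects errors).** *Suppose $|a-\sigma(z)|\le\eta$, and put $Z=1+|z|/\eta$. For every real $a'$,*
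$$8F(z,a,a')\ge Z\big[(a'-a)^q-(24\eta)^q\big].$$

*Proof.* Write $\delta=a'-a$ and $e=a-\sigma(z)$. From $2\sigma(z)-z=|z|$ and $\sigma(z)^2=z\sigma(z)$ we get
$$u:=2a-z=|z|+2e,\qquad a(a-z)=e(|z|+e).$$
Also $a+a'-z=u+\delta$ and $2aa'-z(a+a')=2a(a-z)+\delta u$. Substituting in (5),
$$F=\delta^q\Big(1+\frac u{4\eta}\Big)+\delta^{q-1}\Big(u+\frac{e(|z|+e)}{2\eta}\Big).$$
The first coefficient is at least $\frac12+\frac{|z|}{4\eta}\ge Z/4$. The second has absolute value at most $\frac32|z|+\frac52\eta\le3\eta Z$. Considering the cases $|\delta|\ge24\eta$ and $|\delta|<24\eta$ shows that
$$3\eta|\delta|^{q-1}\le\tfrac18\big[\delta^q+(24\eta)^q\big].$$
The three bounds together give the claim. ∎

**Completing the proof.** Apply Lemma 1 with $n=q$ and $\tau=\eta^q/\sqrt C$. Fix a unit $i$ and set
$$z=w_i\cdot x+\beta_i,\qquad a=v_i\cdot y,\qquad a'=v_i\cdot y',\qquad D=\tilde E_x(a'-a)^q\ge0 .$$
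As a polynomial in $(x,y,y')$, the test $F(z,a,a')$ is antisymmetric, and its weight is at most
$$2^{q-1}\Big(2+R+\frac{2+2R}{4\eta}\Big)\le 2^{q+1}R/\eta. \tag{6}$$
Lemma 2(b) gives $8\,\mathbf E\tilde E_xF\le32\cdot4^q(R/\eta)\eta^q$.

When $|a-\sigma(z)|\le\eta$, Lemma 3 is a univariate inequality of degree $q$ in $a'$, so we may apply $\tilde E_x$ to it. Since $1\le Z\le2R/\eta$, we obtain
$$D-8\tilde E_xF\le(2R/\eta)(24\eta)^q .$$
The complementary event has probability at most $\eta^q$. On it, (3) and Lemma 2(a) give
$$D-8\tilde E_xF\le2^q+32\cdot4^qR/\eta\le33\cdot4^qR/\eta .$$
Taking expectations and using $q\ge2$,
$$\mathbf ED\le(R/\eta)\,\eta^q\,(2\cdot24^q+65\cdot4^q)\le(R/\eta)(48\eta)^q .$$
By (3), $|v_i\cdot(p(x)-y)|^q\le D$. Lemma 2(c) now yields
$$\operatorname{err}(p)\le48\eta(mR/\eta)^{1/q}+2(2\eta)^q .$$
The last term is at most $8\eta^2\le\eta$. The complexity bound is that of Lemma 1. ∎

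**Proof of Corollary 1.** By (1), Assumption 2 holds with $\eta=\mu$ for every $q$. Take the least even
$$q\ge\frac{\log(mR/\mu)}{\alpha\log(1/\mu)}.$$
Then $(mR/\mu)^{1/q}\le\mu^{-\alpha}$, and $(C/\mu)^q\le\mu^{-(c+1)q}\le(mR/\mu)^{3(c+1)/\alpha}$. For the second claim, take the least even $q\ge\log(mR/\mu)$ and use $50e<140$. ∎

**Proof of Corollary 2.** Divide the activations and labels by $\sqrt k$, so that Assumption 1 holds. Set $\eta=C^{\alpha/2}/\sqrt{kC}$. For large $K_\alpha$ we have $1/C\le\eta\le1/8$. Let $q$ be the least even integer with $q\ge2\log(mRC)/(\alpha\log C)$. Then
$$(mR/\eta)^{1/q}\le C^{\alpha/2},\qquad \eta^{-q}\le C^q\le(mRC)^{3/\alpha}.$$

The rescaled interference at unit $i$ is $k^{-1/2}\sum_{j\ne i}h_j(x)\,v_i\cdot v_j$. Given $x$ and $v_i$, the inner products are independent, centered and sub-Gaussian with variance proxy $1/C$. The interference therefore exceeds $\eta$ in absolute value with probability at most $2e^{-C^\alpha/2}$.

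By Markov's inequality and a union bound over $i$, the output layer violates Assumption 2 with probability at most $2m\eta^{-q}e^{-C^\alpha/2}$. This is at most $\rho$ for large $K_\alpha$. Apply Theorem 1 and multiply the predictor by $\sqrt k$. The resulting error is at most $50k\eta C^{\alpha/2}=50C^\alpha\sqrt{k/C}$. ∎

### 7.2 Proof of Theorem 2

If $B^L\mu^{1-\alpha}\ge1$, the zero predictor suffices. Assume otherwise, so that in particular $B\le1/\mu$. Set
$$\gamma=\frac\alpha{6L},\qquad J=\lceil1/\gamma\rceil,\qquad \mu_0=72^{-1/\gamma},\qquad R'=R+B .$$
Let $q_L$ be the least positive even integer with $(mR'/\mu)^{1/q_L}\le\mu^{-\gamma}$. For $0\le l\le L$, define
$$q_l=(2J)^{L-l}q_L,\qquad\theta_l=\mu\,(B\mu^{-4\gamma})^l\le1 .$$
Apply Lemma 1 with $n=q_0$ and $\tau=(\mu/4)^n/\sqrt C$. Both $(C+1)^n$ and $1/\tau$ are $\mu^{-O(n)}=(mR/\mu)^{O(1)}$, so the time is polynomial.

Write $\delta_i=v_i\cdot(y'-y)$. We prove by induction on $l$ that
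$$\mathbf E\tilde E_x\delta_i^{q_l}\le\theta_l^{q_l}\quad\text{for every unit $i$ in the first $l$ layers.} \tag{7}$$
For $l=0$ there is nothing to prove. Assume (7) for $l-1$, and abbreviate $q=q_l$ and $r=Jq$, so that $2r=q_{l-1}$.

**Units in earlier layers.** Apply the univariate inequality $t^q\le1-\frac q{2r}+\frac q{2r}t^{2r}$ to $t=\delta_i/\theta_{l-1}$. It gives $\mathbf E\tilde E_x\delta_i^q\le\theta_{l-1}^q\le\theta_l^q$.

**Units in layer $l$.** Fix such a unit $i$, and let $\eta=B\mu^{-2\gamma}\theta_{l-1}=\mu^{2\gamma}\theta_l$. Then $2B\mu\le\eta\le1$. Put
$$a=v_i\cdot y,\quad a'=v_i\cdot y',\quad\delta=\delta_i,\quad \zeta=w_i\cdot x+\beta_i+g_i\cdot y,\quad\xi=g_i\cdot(y'-y).$$
The vector $y-f_{l-1}(x)$ involves only layers $l,\dots,L$, while $g_i$ involves only earlier layers. By incoherence, $\zeta$ is within $B\mu$ of the true pre-activation in (2). Together with (1), this gives $|a-\sigma(\zeta)|\le2B\mu\le\eta$. Also $Z:=1+|\zeta|/\eta\le2R'/\eta$.

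We first bound the perturbation $\xi$. The function $\xi/B$ is a convex combination of $0$ and the functions $\pm\delta_j$ from earlier layers. Two-point convexity of $t^{2r}$ is a homogeneous inequality in two variables. Iterating it and using (7) gives $\mathbf E\tilde E_x\xi^{2r}\le(B\theta_{l-1})^{2r}$. With $t=4\xi/\eta$ and $Q=\tilde E_xt^{2r}\ge0$, we conclude that
$$\mathbf EQ\le(4\mu^{2\gamma})^{2r}\le\mu^{2q}\le\eta^{2q}. \tag{8}$$

Now consider the test $T=F(\zeta+\xi/2,a,a')$. Its first argument equals $w_i\cdot x+\beta_i+g_i\cdot(y+y')/2$, so $T$ is antisymmetric. Its degree in each label variable is at most $q+1\le n$. As in (6), its weight is at most $2^{q+1}R'/\eta$. Lemma 2(b) gives
$$8\,\mathbf E\tilde E_xT\le32(R'/\eta)\eta^q. \tag{9}$$
Since $F$ is affine in its first argument,
$$8T=8F(\zeta,a,a')-\lambda\,\xi\delta^{q-1}-\xi\delta^q/\eta,\qquad\lambda=4+2a/\eta .$$
Here $|\lambda|\le6Z$, because $|a|\le|\zeta|+\eta$. We use three inequalities:
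$$\begin{aligned}
\lambda\,\xi\delta^{q-1}&\le\tfrac Z4\big[\delta^q+(24\xi)^q\big],\\
(24\xi)^q&\le(6\eta)^q(1+t^{2r}),\\
\xi\delta^q/\eta&\le\tfrac14\delta^q(1+t^r)\le\tfrac14\delta^q+\eta^q\delta^{2q}+\eta^{-q}t^{2r}.
\end{aligned}$$
The first is homogeneous in $(\xi,\delta)$ and follows by comparing $|\delta|$ with $24|\xi|$. The second is univariate in $t$. The third multiplies $t\le1+t^r$ by the square $\delta^q$, and then uses $(\eta^{q/2}\delta^q-\eta^{-q/2}t^r)^2\ge0$. Each is thus certified by a sum of squares of degree at most $2r\le n$, and we may apply $\tilde E_x$.

Let $D=\tilde E_x\delta^q$. Combining these inequalities with Lemma 3 and (3),
$$8\tilde E_xT\ge\frac D2-\frac{2R'}\eta\Big[(24\eta)^q+(6\eta)^q(1+Q)\Big]-(4\eta)^q-\eta^{-q}Q .$$
Taking expectations and using (8) and (9),
$$\mathbf ED\le\frac{2R'}\eta\,\eta^q\big(33+2\cdot24^q+4\cdot6^q+4^q\big)\le\frac{R'}\eta(72\eta)^q .$$
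Since $72\le\mu^{-\gamma}$ and $(R'/\eta)^{1/q}\le\mu^{-\gamma}$, the right side is at most $(\mu^{-2\gamma}\eta)^q=\theta_l^q$. This proves (7).

Finally, (3) and Lemma 2(c) with exponent $q_L$ give
$$\operatorname{err}(p)\le\mu^{-\gamma}\theta_L+\mu\le\mu^{-2\gamma}\theta_L=B^L\mu^{1-(4L+2)\gamma}\le B^L\mu^{1-\alpha}. \qquad\blacksquare$$

### 7.3 Proof of Theorem 3

We encode a local generator by a scalar network, following the approach of Daniely and Vardi (2021). We then spread each unit over a simplex to make the output layer incoherent.

Suppose a learner as in the theorem runs in time $d^{s_0}$, where $s_0\ge1$ is an integer. Take $\kappa$ and $P$ from Assumption 3 with $s=s_0+1$, and let $d=\kappa N$. Encode a tuple $S=(i_1,\dots,i_\kappa)$ as
$$x_S=\kappa^{-1}(e_{i_1},\dots,e_{i_\kappa})\in\mathbb R^d.$$
For fixed $\omega$, each bit $\omega_{i_j}$ is linear in $x_S$. Hence for $b\in\{0,1\}^\kappa$ the function
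$$\ell_b(x_S)=1-\sum_{j:\,b_j=0}\omega_{i_j}-\sum_{j:\,b_j=1}(1-\omega_{i_j})$$
is affine, with coefficient norm $O_\kappa(\sqrt N)$. It satisfies $\sigma(\ell_b(x_S))=\mathbf 1[\omega_S=b]$.

**The network.** For each $b\in P^{-1}(1)$, take $k+1$ unit vectors $t_{b,0},\dots,t_{b,k}$ in a $k$-dimensional space, with sum zero and pairwise inner products $-1/k$. Make these spaces orthogonal to each other and to a unit vector $e_0$. Define
$$h_{b,j}(x)=\frac{\sigma(\ell_b(x))}{k+1},\qquad v_{b,j}=\sqrt\mu\,e_0+\sqrt{1-\mu}\;t_{b,j}.$$
Distinct output vectors have inner product $\mu^2$ within a group and $\mu$ across groups. At most one group is active, so the activations sum to at most 1. For large $N$ we have $m,C\le2^\kappa(k+1)\le\mu^{-2}$ and $R\le d$. The instance is therefore admissible, and
$$f(x_S)=\sqrt\mu\,P(\omega_S)\,e_0 .$$

**The distinguisher.** Given tuples $S_t$ and challenge bits $c_t$, set the last $N$ aside. Run the learner on the remaining examples $(x_{S_t},\sqrt\mu\,c_te_0)$, enforcing its time bound. There are enough examples for large $N$. Predict each held-out bit by $\mathbf 1[e_0\cdot p(x_{S_t})>\sqrt\mu/2]$, and accept if there are at most $N/4$ mistakes.

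If the bits come from the generator, then $\operatorname{err}(p)\le\mu/100$ with probability at least $3/4$. A mistake costs squared error at least $\mu/4$, so the mistake probability is then at most $1/25$. The distinguisher accepts with probability at least $3/4-o(1)$.

If the bits are uniform, the held-out bits are independent of the predictions, and it accepts with probability $o(1)$. The advantage exceeds $1/3$, contradicting Assumption 3. ∎

## 8 Conclusions

Sparse activations and nearly orthogonal output directions make ReLU networks efficiently learnable under arbitrary bounded inputs, even when the hidden layer is far wider than the output. The attainable error is governed by the interference between units. Under Assumption 3, our dependence on the coherence has the optimal exponent.

## Appendix: Further Discussion of the Scope

- **First,** the learner is improper. It returns a composition of linear updates and semidefinite projections, and it does not recover the weights.
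- **Second,** the exponent of the running time grows as $\alpha\to0$, and exponentially with the depth. We make no claim of practical efficiency.
- **Third,** Theorem 3 uses about $1/\mu$ active units and a structured output layer. It does not exclude smaller error when far fewer units are active, and it does not show that the rate in Corollary 2 is optimal.
- **Fourth,** label noise is covered only when it is small along each output direction, as in Assumption 2. Sampled class labels are outside our results.
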